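\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Open Problem}
\theoremstyle{remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ang{\langle}{\rangle}

\begin{document}

\title{Approximate Symmetric Rank Below the Dvoretzky Bound}
\author{Claude}
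\date{Autonomous unpublished manuscript}

\begin{abstract}
How many $d$-th powers of linear forms are needed to approximate $\norm{x}_2^d$ uniformly on the unit sphere of $\R^n$? For even $d$, an exact decomposition needs order $n^{d/2}$ terms. So does an approximation with positive coefficients, since it embeds $\ell_2^n$ into an $\ell_d$-space. We show that for even $d\geq4$, coefficients of both signs achieve error $\varepsilon$ with $O((n/\varepsilon^2)^{4d/9})$ terms. The estimate extends to all permutation invariant forms. For $\norm{x}_2^2\norm{y}_2^{d-2}$ with $x\in\R^a$, $y\in\R^b$, and $a$ much larger than $b$, we determine the approximate rank up to a factor $b^{o(1)}$: it is $a\min\{\varepsilon^{-2},b^{d/2-1}\}$. The proofs use the Coppersmith--Winograd construction, random $\Lambda(4)$-sets, and moment estimates for Gaussian polynomials.
\end{abstract}

\maketitle

\section{Introduction}
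Writing a power of the Euclidean norm as a combination of powers of linear forms is an old problem. Such identities enter Hilbert's solution of Waring's problem, and they encode cubature formulas on the sphere and isometric embeddings of Euclidean spaces; see the memoir \cite{Rez}. This paper is about the approximate version of the problem, which we phrase using a notion of Erg\"ur, Rebollo Bueno, and Valettas \cite{ERV}.

Let $P_{n,d}$ be the space of real symmetric $d$-tensors on $\R^n$, identified with forms of degree $d$. On this space, $\norm{\cdot}_r$ is the $L_r$-norm for the uniform probability measure $\sigma$ on $S^{n-1}$.

\begin{definition}[Exact and Approximate Rank]
The symmetric rank $\srank(f)$ of $f\in P_{n,d}$ is the least number of terms in an expression $f(x)=\sum_i c_i\ang{v_i,x}^d$ with $c_i\in\R$ and $v_i\in S^{n-1}$. For $r\in[2,\infty]$ and $\varepsilon>0$, set
\[
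\srank_{r,\varepsilon}(f):=\min\{\srank(g):g\in P_{n,d},\ \norm{f-g}_r\leq\varepsilon\}.
\]
\end{definition}

For even $d$, let $\rho_{n,d}(x):=\norm{x}_2^d$. In the experiments of \cite[Section 3.4]{ERV}, a small multiple of this tensor is added to the input to make its rank high. We ask for the approximate rank of $\rho_{n,d}$ itself.

For fixed $\varepsilon$ and $r=\infty$, there are three reasons to expect order $n^{d/2}$. The exact rank has this order \cite{Rez}. The energy increment estimate \cite[Theorem 3.1]{ERV} has this order. Finally, an approximation by $m$ terms with positive coefficients is an almost isometric embedding of $\ell_2^n$ into $\ell_d^m$, and the sharp form of Dvoretzky's theorem for $\ell_d^m$ says that the least such $m$ has order $n^{d/2}$ \cite{BDGJN,FLM}. So neither negative coefficients alone nor an error tolerance alone lowers the exponent. \emph{Do the two together lower it?}

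They do. Theorem \ref{thm:main} gives
\[
\srank_{\infty,\varepsilon}(\rho_{n,d})\leq C_d\,(n/\varepsilon^2)^{4d/9}\qquad\text{for all even }d\geq4.
\]
For instance, there are matrices $A$ and $B$ with $O(n^{16/9})$ rows such that
\[
0.99\norm{x}_2^4\leq\norm{Ax}_4^4-\norm{Bx}_4^4\leq1.01\norm{x}_2^4\qquad\text{for all }x\in\R^n,
\]
whereas $B=0$ forces order $n^2$ rows. We do not know the optimal exponent for $\rho_{n,d}$. For the related form $\norm{x}_2^2\norm{y}_2^{d-2}$, with $x\in\R^a$, $y\in\R^b$, and $a$ at least a large power of $b$, Theorem \ref{thm:blocks} gives nearly matching upper and lower bounds for all small $\varepsilon$. Here the exact rank has order $ab^{d/2-1}$, and a fixed tolerance removes almost all of the dependence on $b$.

Section \ref{sec:concepts} collects the tools and defines the $4$-tensor on which both constructions are built. Section \ref{sec:main} treats $\rho_{n,d}$, and Section \ref{sec:blocks} treats two blocks of variables. Section \ref{sec:app} gives an application to permutation invariant forms.

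\section{Mathematical Concepts}\label{sec:concepts}
Until Section \ref{sec:app}, the degree $d=2k$ is even. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$; their values may change between occurrences. We write $[N]=\{1,\ldots,N\}$. A norm without a subscript is the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{Ranks and Norms}
We regard a tensor $T\in H_1\otimes\cdots\otimes H_d$ as a multilinear form with $d$ slots. Each $H_i$ is a Euclidean space with a fixed orthonormal basis. We let $\rank(T)$ be the least number of simple tensors with sum $T$, and $\norm{T}_{\rm HS}$ the Euclidean norm of its array of entries. By polarization,
\begin{equation}\label{eq:polar}
\srank(\ell_1\ell_2\cdots\ell_d)\leq2^{d-1}\quad\text{for any linear forms }\ell_1,\ldots,\ell_d.
\end{equation}
This holds for odd $d$ as well. The nuclear norm $\norm{f}_*$ of $f\in P_{n,d}$ is the minimum of $\sum_i\abs{c_i}$ over its symmetric decompositions. It is dual to $\norm{\cdot}_\infty$.

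Rotation invariance gives
\[
\rho_{n,d}=\gamma_{n,d}\int v^{\otimes d}\,d\sigma(v),\qquad \gamma_{n,d}:=\frac{n(n+2)\cdots(n+d-2)}{1\cdot3\cdots(d-1)},
\]
and $c_dn^k\leq\gamma_{n,d}\leq n^k$. For $g\in P_{n,d}$, let $[g]$ be its $n^k\times n^k$ flattening. Then $\rank[g]\leq\srank(g)$. By checking on the tensors $v^{\otimes d}$ we get
\begin{equation}\label{eq:trace}
\tr[g]=\ang{g,\rho_{n,d}}_{\rm HS}=\gamma_{n,d}\int g\,d\sigma.
\end{equation}
It follows that $\norm{\rho_{n,d}}_{\rm HS}^2=\norm{\rho_{n,d}}_*=\gamma_{n,d}$. Our lower bounds use the following inequality for square matrices:
\begin{equation}\label{eq:rank}
(\tr A)^2\leq\rank(A)\,\norm{A}_{\rm HS}^2.
\end{equation}

\subsection{Partition Norms and Random Forms}
For a partition $\cP$ of the slots of $T$ into $\abs{\cP}$ nonempty blocks, put
\[
\norm{T}_\cP:=\max\Big\{\Big\langle T,\bigotimes_{I\in\cP}w_I\Big\rangle: w_I\in\bigotimes_{i\in I}H_i,\ \norm{w_I}_{\rm HS}\leq1\Big\}.
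\]
The next fact is \cite[Theorem 1.3]{AW}, which extends a theorem of Lata{\l}a \cite{Lat}.

\begin{fact}\label{fact:AW}
Let $F$ be a polynomial of degree at most $d$, let $Z$ be a standard Gaussian vector, and let $p\geq2$. Then
\[
\big(\E\abs{F(Z)-\E F(Z)}^p\big)^{1/p}\leq C_d\sum_{j=1}^d\sum_{\cP}p^{\abs{\cP}/2}\,\norm{\E\mathbf D^jF(Z)}_\cP,
\]
where $\mathbf D^jF$ is the tensor of $j$-th derivatives and $\cP$ runs over the partitions of $[j]$.
\end{fact}

The Kronecker product $T\boxtimes T'$ of two $d$-tensors is the $d$-tensor on the spaces $H_i\otimes H_i'$ whose entries are the products of an entry of $T$ and an entry of $T'$. Rank is submultiplicative for this product.

\begin{lemma}\label{lem:kron}
If $T$ has nonnegative entries, then $\norm{T\boxtimes T'}_\cP\leq\norm{T}_\cP\norm{T'}_\cP$.
\end{lemma}
\begin{proof}
Write each test vector as $w_I=\sum_{u_I}e_{u_I}\otimes w_{I,u_I}$, where $e_{u_I}$ runs over the basis of $\bigotimes_{i\in I}H_i$. The pairing with $T\boxtimes T'$ is at most
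\[
\norm{T'}_\cP\sum_uT_u\prod_{I\in\cP}\norm{w_{I,u_I}}_{\rm HS}\leq\norm{T'}_\cP\norm{T}_\cP.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:random}
Let $h$ be a random element of $P_{n,d}$, let $r\in[2,\infty]$, and put $p=\min\{r,2n\}$. If $\E\abs{h(x)}^p\leq\eta^p$ for every $x\in S^{n-1}$, then $\norm{h}_r\leq C_d\,\eta$ with positive probability.
\end{lemma}
\begin{proof}
By Fubini's theorem, $\norm{h}_p\leq\eta$ with positive probability. If $r>2n$, apply Barvinok's inequality \cite{Bar} (see also \cite[Lemma 2.1]{ERV}):
\[
\norm{h}_\infty\leq\binom{nd+n-1}{nd}^{\frac1{2n}}\norm{h}_{2n}\leq2^{\frac{d+1}2}\norm{h}_{2n}.\qedhere
\]
\end{proof}

\subsection{The Tensor of a Set Family}\label{sec:G}
Fix integers $q\geq2$ and $1\leq t<N$, and a nonempty family $\cF$ of $t$-element subsets of $[N]$. The support of a word $u\in\{0,1,\ldots,q\}^N$ is the set of sites $i$ with $u_i\neq0$. Let $\mathcal V$ be the set of words whose support belongs to $\cF$, and let $\mathcal U$ be the set of words whose support has its complement in $\cF$. Put $X=\R^{\mathcal U}$ and $Y=\R^{\mathcal V}$.

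\begin{definition}\label{def:G}
The tensor $G\in X\otimes X\otimes Y\otimes Y$ has entry $G_{uu'vv'}=1$ if, at every site $i$, exactly two of the letters $u_i,u_i',v_i,v_i'$ are nonzero and these two are equal. Its other entries are zero.
\end{definition}

For $S\subset[N]$, consider the character $\chi_S(\zeta)=\prod_{i\in S}\zeta_i$ of the torus $\mathbb T^N$, which carries its Haar probability measure. The norms of $G$ will be controlled by the $\Lambda(4)$-constant
\[
\kappa(\cF):=\max\Big\{\Big\|\sum_{S\in\cF}c_S\chi_S\Big\|_{L_4}:c_S\geq0,\ \sum_Sc_S^2=1\Big\}.
\]
Since $\norm{\phi}_{L_4}^4\leq\norm{\phi}_{L_\infty}^2\norm{\phi}_{L_2}^2$, we have $1\leq\kappa(\cF)^4\leq\abs{\cF}$.

We also need a way to factor $G$. Introduce a new letter $*$, and multiply letters by the rules
\[
0\cdot0=0,\qquad0\cdot\alpha=\alpha\cdot0=\alpha,\qquad\alpha\cdot\alpha=*\qquad(\alpha\in[q]).
\]
The product of two distinct letters of $[q]$ is undefined. Words are multiplied site by site. Let $W$ be the Euclidean space with basis indexed by $\{0,1,\ldots,q,*\}^N$. Define a linear map $\mu$ with values in $W$ by $\mu(e_u\otimes e_v)=e_{uv}$ if $uv$ is defined, and $\mu(e_u\otimes e_v)=0$ otherwise. Let $\iota$ be the isometry of $W$ that exchanges the letters $0$ and $*$ at all sites. Checking each site, we see that
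\begin{equation}\label{eq:factor}
G(w_1,w_2,w_3,w_4)=\ang{\mu(w_i\otimes w_j),\iota\,\mu(w_l\otimes w_m)}\quad\text{whenever }\{i,j,l,m\}=[4].
\end{equation}

\begin{lemma}[Properties of $G$]\label{lem:G}\leavevmode
\begin{enumerate}
\item $\rank(G)\leq(q+2)^N$.
\item $\sum_vG_{uu'vv}=q^t\delta_{uu'}$ and $\sum_uG_{uuvv'}=q^{N-t}\delta_{vv'}$.
\item If each of $w,w'$ lies in $X$ or in $Y$, then $\norm{\mu(w\otimes w')}\leq\kappa(\cF)^2\norm{w}\norm{w'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take the uniform probability measure on the vertices of a regular simplex in $\R^q$, scaled to have mean zero and identity covariance. Subtract the point mass at the origin. The resulting signed measure $\lambda$ has $q+2$ atoms, and
\[
\int1\,d\lambda=0,\qquad\int z_\alpha\,d\lambda=0,\qquad\int z_\alpha z_{\alpha'}\,d\lambda=\delta_{\alpha\alpha'}.
\]
For $z\in(\R^q)^N$, let $z^u=\prod_{i:u_i\neq0}z_{i,u_i}$. The monomial $z^uz^{u'}z^vz^{v'}$ has total degree $2N$. Unless it has degree exactly two at every site, it has degree less than two at some site, and then its integral against $\lambda^{\otimes N}$ vanishes. Therefore
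\[
G_{uu'vv'}=\int z^uz^{u'}z^vz^{v'}\,d\lambda^{\otimes N}(z).
\]
Each atom of $\lambda^{\otimes N}$ contributes one simple tensor.

(2) We have $G_{uu'vv}=1$ exactly when $u=u'$ and the supports of $u$ and $v$ are complementary. For a given $u$ there are $q^t$ such words $v$. The second identity is proved in the same way.

(3) Split $w=\sum_Sw_S$ and $w'=\sum_{S'}w'_{S'}$ according to supports. The vector $\mu(w_S\otimes w'_{S'})$ is a product of two matrices, in which the letters on $S\cap S'$ form the summation index. So its norm is at most $\norm{w_S}\norm{w'_{S'}}$. Vectors of this kind with different values of $1_S+1_{S'}$ are orthogonal. With $\phi_w:=\sum_S\norm{w_S}\chi_S$, we obtain
\[
\norm{\mu(w\otimes w')}^2\leq\sum_{\xi}\Big(\sum_{1_S+1_{S'}=\xi}\norm{w_S}\norm{w'_{S'}}\Big)^2=\norm{\phi_w\phi_{w'}}_{L_2}^2\leq\norm{\phi_w}_{L_4}^2\norm{\phi_{w'}}_{L_4}^2.
\]
For $w\in Y$ we have $\norm{\phi_w}_{L_4}\leq\kappa(\cF)\norm{w}$ by definition. The same holds for $w\in X$, because $\chi_{[N]\setminus S}=\chi_{[N]}\overline{\chi_S}$.
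\end{proof}

\section{Approximate Rank Estimate via \texorpdfstring{$\Lambda(4)$}{Lambda(4)}-Sets}\label{sec:main}
We state the main result for all $L_r$-norms. For finite $r$ it gives a bound independent of the dimension.

\begin{theorem}\label{thm:main}
Let $d\geq4$ be even. For all $n\geq1$, $r\in[2,\infty]$, and $0<\varepsilon\leq1$,
\[
\srank_{r,\varepsilon}(\rho_{n,d})\leq C_d\left(\frac{\min\{r,n\}}{\varepsilon^2}\right)^{4d/9}.
\]
\end{theorem}

The following elementary proposition shows that such approximations need negative coefficients and large norms. Its first part is the classical obstruction to embedding $\ell_2^n$ into $\ell_d^m$.

\begin{proposition}\label{prop:obstruction}
Let $g\in P_{n,d}$ satisfy $\norm{g-\rho_{n,d}}_r\leq\frac12$.
\begin{enumerate}
\item If $g=\sum_{i=1}^mc_iv_i^{\otimes d}$ with all $c_i\geq0$, then $m\geq c_d\min\{r,n\}^{d/2}$.
\item If $r=\infty$, then $\srank(g)\cdot\min\{\norm{g}_{\rm HS}^2,\norm{g}_*\}\geq c_dn^d$.
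\end{enumerate}
\end{proposition}

Algorithm \ref{alg} describes the construction behind Theorem \ref{thm:main}. The idea is as follows. A positive combination $g$ of $m$ powers satisfies $\tr[g]\leq m\norm{g}_\infty$. For a suitable family $\cF$, the tensor $G$ violates the corresponding inequality by a factor exponential in $N$. When we restrict $G$ to random subspaces, its trace produces a multiple of $\norm{x}_2^4$, and its partition norms bound the error.

\begin{algorithm}[H]
\caption{Approximating $\rho_{n,d}$ via a Random Set Family}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} $n$, $d=2k\geq4$, $r\in[2,\infty]$, and $0<\varepsilon\leq1$.
\STATE Let $N\geq N_0$ be the least even integer with $16^{9N/8}\geq C_d\min\{r,2n\}/\varepsilon^2$. Here $N_0$ and $C_d$ are sufficiently large constants.
\STATE Put each $\frac N2$-subset of $[N]$ into $\cF$ independently with probability $(2/3)^{N/2}$.
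\STATE Form $G$ with $q=14$, and form the $d$-tensor $T$ of Lemma \ref{lem:cycle}.
\STATE Sample independent standard Gaussian matrices $L_1,\ldots,L_k$ with $n$ columns.
\STATE \textbf{Output} $g(x)=T(L_1x,L_1x,\ldots,L_kx,L_kx)/(14^N\abs{\cF})^k$.
\STATE \textbf{Post-condition} $\srank(g)\leq2^{d-1}16^{Nk}$, and $\norm{g-\rho_{n,d}}_r\leq\varepsilon$ with positive probability.
\end{algorithmic}
\end{algorithm}

\subsection{Gaussian restrictions of spread tensors}
Consider a tensor $T\in\bigotimes_{j=1}^k(H_j\otimes H_j)$, whose slots come in $k$ pairs. For $J\subset[k]$, let $T_J$ be the tensor with $2\abs{J}$ slots obtained by taking the trace over each pair outside $J$. We write $\tr T$ for the number $T_\emptyset$.

\begin{definition}[Spread Tensor]
Let $\nu\geq1$. We say that $T$ is $\nu$-spread if $\tr T>0$ and
\[
\norm{T_J}_\cP\leq\nu^{-\abs{\cP}/2}\tr T
\]
for every nonempty $J\subset[k]$ and every partition $\cP$ of the slots of $T_J$.
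\end{definition}

\begin{lemma}\label{lem:restrict}
Let $0<\varepsilon\leq1$. If $T$ is $\nu$-spread with $\nu\geq C_d\min\{r,2n\}/\varepsilon^2$, then
\[
\srank_{r,\varepsilon}(\rho_{n,d})\leq2^{d-1}\rank(T).
\]
\end{lemma}
\begin{proof}
Normalize $T$ so that $\tr T=1$. For a standard Gaussian vector $Z=(Z_1,\ldots,Z_k)$, put $F(Z)=T(Z_1,Z_1,\ldots,Z_k,Z_k)$. Then $\E F(Z)=1$.

A partial derivative of $F$ has mean zero unless each $Z_i$ is differentiated either twice or not at all. Averaging over an undifferentiated $Z_i$ takes the trace over the $i$-th pair. Hence $\E\mathbf D^jF(Z)$ is a sum of at most $C_d$ tensors, each obtained from some $T_J$ with $2\abs{J}=j$ by permuting the slots and padding with zeros. Let $p=\min\{r,2n\}\leq\nu$. Fact \ref{fact:AW} gives
\[
(\E\abs{F(Z)-1}^p)^{1/p}\leq C_d'\sqrt{p/\nu}.
\]
Now take independent standard Gaussian matrices $L_i:\R^n\to H_i$, and let $g(x)=F(L_1x,\ldots,L_kx)$. For each $x\in S^{n-1}$, the variable $g(x)$ has the law of $F(Z)$. If the constant in the hypothesis is large enough, Lemma \ref{lem:random} gives $\norm{g-\rho_{n,d}}_r\leq\varepsilon$ with positive probability. Since $g$ is a sum of $\rank(T)$ products of linear forms, \eqref{eq:polar} completes the proof.
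\end{proof}

The next lemma reduces all even degrees to degree four.

\begin{lemma}\label{lem:cycle}
Let $G\in X\otimes X\otimes Y\otimes Y$ be a $\nu$-spread tensor with nonnegative entries. For each $k\geq2$ there is a $\nu^2$-spread $2k$-tensor $T$ with $\rank(T)\leq\rank(G)^k$ and $\tr T=(\tr G)^k$.
\end{lemma}
\begin{proof}
Index the pairs of slots by $\mathbb Z/k\mathbb Z$. Let $G^{(j)}$ be the $2k$-tensor obtained by placing $G$ on the pairs $j$ and $j+1$, with one-dimensional spaces in all other slots. Put $T=G^{(1)}\boxtimes\cdots\boxtimes G^{(k)}$. The claims about rank and trace are immediate, and $T_J$ is the Kronecker product of the tensors $G_J^{(j)}$.

Given a partition $\cP$ of the slots of $T_J$, let $m_j$ be the number of its blocks that meet pair $j$ or pair $j+1$. Then $\norm{G_J^{(j)}}_\cP\leq\nu^{-m_j/2}\tr G$, also when $m_j=0$. A block that meets pair $i$ is counted in both $m_{i-1}$ and $m_i$, so $\sum_jm_j\geq2\abs{\cP}$. By Lemma \ref{lem:kron}, $\norm{T_J}_\cP\leq\nu^{-\abs{\cP}}\tr T$.
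\end{proof}

\subsection{Partition norm estimates for the tensor $G$}

\begin{lemma}\label{lem:spread}
If $q\geq4$ and $N=2t$, then the tensor $G$ of Definition \ref{def:G} is $\nu$-spread with
\[
\nu^2=q^N\abs{\cF}/\kappa(\cF)^4.
\]
\end{lemma}
\begin{proof}
Put $s=q^{N/2}$, $M=\abs{\cF}$, and $K=\kappa(\cF)^4$, so that $1\leq K\leq M\leq2^N$. Both $X$ and $Y$ have dimension $Ms$. Lemma \ref{lem:G}(2) gives $\tr G=Ms^2=K\nu^2$. Thus we have to prove the following upper bounds:
\[
\begin{array}{c|cccc}
\abs{\cP}&4&3&2&1\\ \hline
\rule{0pt}{2.7ex}\nu^{-\abs{\cP}/2}\tr G&K&K^{3/4}M^{1/4}s^{1/2}&K^{1/2}M^{1/2}s&K^{1/4}M^{3/4}s^{3/2}
\end{array}
\]

We first bound the operator norm of $\mu$ on $X\otimes X$, $X\otimes Y$, and $Y\otimes Y$. Since $\mu$ sends basis vectors to basis vectors or to zero, $\norm{\mu}^2$ is the largest number of factorizations of a word. A product with $j$ stars has $N-2j$ letters from $[q]$. It therefore has at most $q^j2^{N-2j}\leq s$ factorizations, because $q\geq4$. So $\norm{\mu}\leq\sqrt s$.

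\smallskip
\noindent\emph{Four or three blocks.} By \eqref{eq:factor} and Lemma \ref{lem:G}(3), the norm of $G$ is at most $K$ for four blocks, and at most $\sqrt{sK}$ for three blocks.

\smallskip
\noindent\emph{Two blocks.} If both blocks have size two, \eqref{eq:factor} gives the bound $s$. If one block has size three, expand its test vector along one slot as $\sum_uw_u\otimes e_u$. Then $\sum_u\norm{w_u}_{\rm HS}\leq\sqrt{Ms}$, and the estimate for three blocks gives $\sqrt{Ms}\sqrt{sK}=K^{1/2}M^{1/2}s$.

\smallskip
\noindent\emph{One block.} For $S_1,\ldots,S_4\in\cF$, the sets $[N]\setminus S_1$, $[N]\setminus S_2$, $S_3$, $S_4$ cover every site exactly twice if and only if $1_{S_1}+1_{S_2}=1_{S_3}+1_{S_4}$. The number of such quadruples is $\norm{\sum_{S\in\cF}\chi_S}_{L_4}^4\leq KM^2$, and each accounts for $s^2$ nonzero entries of $G$. So $\norm{G}_{\rm HS}\leq K^{1/2}Ms$. This suffices, because $KM\leq4^N\leq s^2$.

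\smallskip
\noindent\emph{Partial traces.} By Lemma \ref{lem:G}(2), each of $G_{\{1\}}$ and $G_{\{2\}}$ is $s$ times an identity matrix of size $Ms$. Its norm is $s$ for two blocks and $M^{1/2}s^{3/2}$ for one block. Both values are within the required bounds.
\end{proof}

\subsection{Selecting the family via Maurey's empirical method}
It remains to find a large family with a small $\Lambda(4)$-constant. Random selection for this purpose goes back to Bourgain \cite{Bou}, and the density used below comes from Talagrand's extension of Bourgain's theorem \cite{Tal}. We can afford to lose powers of $N$, which allows a short direct proof. As in \cite{RV}, the main tool is Maurey's empirical method.

\begin{lemma}\label{lem:family}
For every sufficiently large even $N$, there is a family $\cF$ of $\frac N2$-element subsets of $[N]$ with
\[
\abs{\cF}\geq cN^{-1/2}(8/3)^{N/2}\qquad\text{and}\qquad\kappa(\cF)\leq CN.
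\]
\end{lemma}
\begin{proof}
\emph{Step 1: The full cube.} For $\omega_0,\omega_1\in\mathbb C$ we have
\[
\int_{\mathbb T}\abs{\omega_0+\omega_1\zeta}^4=\abs{\omega_0}^4+4\abs{\omega_0\omega_1}^2+\abs{\omega_1}^4\leq\tfrac32(\abs{\omega_0}^2+\abs{\omega_1}^2)^2.
\]
Put $\tau=(3/2)^{N/2}$. Induction on $N$, with the triangle inequality in $L_2$, gives $\norm{\sum_Sc_S\chi_S}_{L_4}^2\leq\tau\sum_S\abs{c_S}^2$ for all complex coefficients. By duality,
\begin{equation}\label{eq:dual}
\sum_{S\subset[N]}\abs{\ang{\chi_S,h}}^2\leq\tau\norm{h}_{L_{4/3}}^2.
\end{equation}

\smallskip
\noindent\emph{Step 2: Random selection.} For each $j\geq1$ and each sequence $\mathbf S=(S_1,\ldots,S_j)$ of subsets of $[N]$, fix a unit vector $h_{\mathbf S}\in L_{4/3}$ with $\ang{\sum_i\chi_{S_i},h_{\mathbf S}}=\norm{\sum_i\chi_{S_i}}_{L_4}$. Let
\[
\mathcal C_{\mathbf S}=\{S\subset[N]:\abs{\ang{\chi_S,h_{\mathbf S}}}\geq j^{-1/2}\}.
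\]
By \eqref{eq:dual}, $\abs{\mathcal C_{\mathbf S}}\leq\tau j$. Put each $\frac N2$-subset into $\cF$ independently with probability $1/\tau$. Then $\E\,2^{\abs{\cF\cap\mathcal C_{\mathbf S}}}\leq(1+1/\tau)^{\tau j}\leq e^j$. There are $2^{Nj}$ sequences of length $j$. By Markov's inequality and a union bound, with probability at least $1-\sum_{j\geq1}(e2^{-N})^j$ we have
\begin{equation}\label{eq:small}
\abs{\cF\cap\mathcal C_{\mathbf S}}\leq2Nj\quad\text{for all $j$ and all $\mathbf S$ of length $j$.}
\end{equation}
By Chebyshev's inequality, $\abs{\cF}\geq\frac1{2\tau}\binom N{N/2}$ with probability tending to one. We fix a family with both properties. It has the required size.

\smallskip
\noindent\emph{Step 3: Sums over subfamilies.} Write $\phi_{\mathcal B}=\sum_{S\in\mathcal B}\chi_S$. Let $\beta$ be the maximum of $\norm{\phi_{\mathcal B}}_{L_4}/\sqrt{\abs{\mathcal B}}$ over nonempty $\mathcal B\subset\cF$. Fix a maximizer $\mathcal B$ and put $\ell=\abs{\mathcal B}$. Since $\beta^2\leq\ell$, the integer $j=\lceil1024\ell/\beta^2\rceil$ satisfies
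\[
j\leq1025\ell/\beta^2\qquad\text{and}\qquad\ell/\sqrt j\leq\beta\sqrt\ell/32.
\]
Maurey's lemma \cite[Lemma 4.3]{ERV} states that, in a space with type-2 constant $T_2$, a convex combination of unit vectors lies within $2T_2/\sqrt j$ of an average of $j$ of them, with repetitions allowed. By Khintchine's inequality, $T_2(L_4)\leq3^{1/4}<2$. So there is a sequence $\mathbf S$ of length $j$ such that $\psi=\frac\ell j\sum_i\chi_{S_i}$ satisfies
\[
\norm{\phi_{\mathcal B}-\psi}_{L_4}\leq4\ell/\sqrt j\leq\beta\sqrt\ell/8.
\]
As $\ang{\psi,h_{\mathbf S}}=\norm{\psi}_{L_4}$, it follows that $\abs{\ang{\phi_{\mathcal B},h_{\mathbf S}}}\geq\frac34\beta\sqrt\ell$. The sets outside $\mathcal C_{\mathbf S}$ contribute at most $\ell/\sqrt j$ to this pairing. Using the definition of $\beta$, we get
\[
\tfrac12\beta\sqrt\ell\leq\norm{\phi_{\mathcal B\cap\mathcal C_{\mathbf S}}}_{L_4}\leq\beta\sqrt{\abs{\mathcal B\cap\mathcal C_{\mathbf S}}}.
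\]
Now \eqref{eq:small} gives $\ell/4\leq2Nj\leq2050N\ell/\beta^2$, and hence $\beta^2\leq8200N$.

\smallskip
\noindent\emph{Step 4: General coefficients.} Given nonnegative coefficients with $\sum c_S^2=1$, order $\cF=\{S_1,\ldots,S_M\}$ so that $c_1\geq\cdots\geq c_M\geq c_{M+1}:=0$. Summation by parts yields
\[
\Big\|\sum_ic_i\chi_{S_i}\Big\|_{L_4}\leq\beta\sum_i(c_i-c_{i+1})\sqrt i\leq\beta\sum_i\frac{c_i}{\sqrt i}\leq\beta\sqrt{1+\log M}\leq CN.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $q=14$ and the family from Lemma \ref{lem:family}. By Lemmas \ref{lem:G} and \ref{lem:spread}, the tensor $G$ has rank at most $16^N$ and is $\nu$-spread with
\[
\nu^2\geq cN^{-9/2}\big(14\sqrt{8/3}\big)^N.
\]
We have $14\sqrt{8/3}>16^{9/8}$. Indeed, after taking eighth powers this becomes
\[
7^8=5764801>5308416=81\cdot2^{16}.
\]
So there is an absolute constant $N_0$ such that $\nu^2\geq16^{9N/8}$ for all even $N\geq N_0$. Lemma \ref{lem:cycle} then provides a $16^{9N/8}$-spread $d$-tensor of rank at most $16^{Nk}$. Choose $N$ as in Algorithm \ref{alg}. Then Lemma \ref{lem:restrict} applies, and the minimality of $N$ gives
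\[
\srank_{r,\varepsilon}(\rho_{n,d})\leq2^{d-1}16^{Nk}\leq C_d\big(\min\{r,n\}/\varepsilon^2\big)^{8k/9}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:obstruction}]
We have $\int g\,d\sigma\geq\frac12$, so $\tr[g]\geq\gamma_{n,d}/2$ by \eqref{eq:trace}.

In part (1) we may take $v_i\in S^{n-1}$, and then $\sum_ic_i\geq\gamma_{n,d}/2$. Positivity gives $c_i\norm{x_1^d}_r\leq\norm{g}_r\leq\frac32$ for every $i$. The $L_p(\sigma)$-norm of a coordinate has order $\sqrt{p/(n+p)}$, so $\norm{x_1^d}_r\geq c_d(\min\{r,n\}/n)^{d/2}$. These three inequalities give the claim.

Part (2) follows from \eqref{eq:rank} applied to $[g]$, together with $\norm{g}_{\rm HS}^2\leq\norm{g}_\infty\norm{g}_*\leq\frac32\norm{g}_*$.
\end{proof}

\subsection{Comparison with earlier work and an open problem}
Reznick \cite{Rez} proved that $\srank(\rho_{n,d})\geq\binom{n+k-1}k$. Exact decompositions with $O(n^k)$ terms are studied by Flavi \cite{Fla} and, as signed spherical designs, by Dillon \cite{Dil}. For uniform approximation, the positive constructions of \cite{BDGJN,FLM,Sch,PVZ} and the greedy estimates of \cite{FKKV,ERV} all use order $n^{d/2}$ terms. We know of no earlier estimate with a smaller exponent, for any $d\geq4$ and any fixed $\varepsilon<1$.

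Theorem \ref{thm:main} also shows how far the three algorithms of \cite{ERV} can be from optimal in the $L_\infty$-norm. On input $f$, energy increment returns an orthogonal projection of $f$, so it does not increase the Hilbert--Schmidt norm. Sparsification of a nuclear decomposition and the Frank--Wolfe method produce convex combinations inside the nuclear ball of radius $\norm{f}_*$. For $f=\rho_{n,d}$, Proposition \ref{prop:obstruction}(2) shows that every approximation of either kind with error at most $\frac12$ has rank at least $c_dn^{d/2}$. For fixed $\varepsilon$, this exceeds the optimum by a factor of order at least $n^{d/18}$.

The construction borrows from fast matrix multiplication. Lemma \ref{lem:G}(1) is a four-slot version of the $(q+2)$-term identity of Coppersmith and Winograd \cite{CW}, combined with their restriction of a Kronecker power to words with a prescribed number of zeros. Words with complementary supports are used by Cohn, Kleinberg, Szegedy, and Umans \cite{CKSU}. In those arguments all unwanted blocks have to be removed. Here they remain, and the $\Lambda(4)$-constant bounds their effect.

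A related phenomenon is known in quantum information. The completely depolarizing channel has Kraus rank $n^2$, but it is approximated by channels of Kraus rank $O(n/\varepsilon^2)$ \cite{HLSW,Aub}. This lowers the rank of one flattening of a $4$-tensor, which gives no comparable bound on the tensor rank.

The constants in Theorem \ref{thm:main} are very large, and we make no practical claim for Algorithm \ref{alg}. For fixed small $\varepsilon$, our lower bound in Lemma \ref{lem:lower} is only linear in $n$.

\begin{problem}
For fixed even $d\geq4$ and small $\varepsilon$, determine the growth exponent of $\srank_{\infty,\varepsilon}(\rho_{n,d})$. In particular, is it larger than one?
\end{problem}

\section{Approximate Rank Estimate via Gaussian Matrix Series}\label{sec:blocks}
We now consider the form
\[
f_{a,b}(x,y):=\norm{x}_2^2\,\norm{y}_2^{d-2},\qquad x\in\R^a,\ y\in\R^b,
\]
as an element of $P_{a+b,d}$. When $a$ is much larger than $b$, the tensor $G$ gives an almost optimal approximation.

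\begin{theorem}\label{thm:blocks}
Let $d=2k\geq4$ and $\delta>0$. There is a constant $C_{d,\delta}$ such that, for all $b\geq2$, $a\geq b^{C_{d,\delta}}$, and $0<\varepsilon\leq c_d$,
\[
c_d\leq\frac{\srank_{\infty,\varepsilon}(f_{a,b})}{a\min\{\varepsilon^{-2},b^{k-1}\}}\leq C_{d,\delta}\,b^\delta.
\]
If $a$ is large enough in terms of $b$ and $d$, the right-hand side can be replaced by $\exp(C_d\sqrt{\log b})$.
\end{theorem}

\subsection{Lower bound from a flattening}

\begin{lemma}\label{lem:lower}
For $0<\varepsilon\leq c_d$, all $a,b\geq1$, and all $n\geq2$,
\begin{align*}
\srank_{\infty,\varepsilon}(f_{a,b})&\geq c_d\,a\min\{\varepsilon^{-2},b^{k-1}\},\\
\srank_{\infty,\varepsilon}(\rho_{n,d})&\geq c_d\,n\min\{\varepsilon^{-2},n^{k-1}\}.
\end{align*}
\end{lemma}
\begin{proof}
For $h\in P_{a+b,d}$, let $\mathcal M(h)$ be the compression of $[h]$ to $\R^a\otimes(\R^b)^{\otimes(k-1)}$. Then $\mathcal M(f_{a,b})=\binom d2^{-1}I_a\otimes[\rho_{b,d-2}]$. By \eqref{eq:trace}, both its trace and its squared Hilbert--Schmidt norm lie between $c_d'ab^{k-1}$ and $ab^{k-1}$.

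Suppose $\norm{g-f_{a,b}}_\infty\leq\varepsilon$. By Banach's theorem \cite{Ban}, the symmetric multilinear form of $g-f_{a,b}$ is bounded by $\varepsilon$ on all $d$-tuples of unit vectors. Hence $\mathcal M(g-f_{a,b})$ is a $b^{k-1}\times b^{k-1}$ array of $a\times a$ blocks, each of operator norm at most $\varepsilon$. Its trace is at most $\varepsilon ab^{k-1}$ in absolute value, and its squared Hilbert--Schmidt norm is at most $\varepsilon^2ab^{2k-2}$. For $\varepsilon\leq c_d'/2$, inequality \eqref{eq:rank} gives
\[
\srank(g)\geq\rank\mathcal M(g)\geq\frac{(c_d'ab^{k-1}/2)^2}{2ab^{k-1}+2\varepsilon^2ab^{2k-2}}.
\]
This proves the first estimate. For the second, take $a=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$. Since $\mathcal M(\rho_{n,d})=k\mathcal M(f_{a,b})$, the same argument applies.
\end{proof}

\subsection{A bounded matrix polynomial with few terms}
For the upper bound, we write $\norm{y}^2$ as the normalized trace of a matrix $A(y)$. We need $A(y)$ to have small norm, and to be a sum of rank-one terms whose number is not much larger than its size. We use the following form of the noncommutative Khintchine inequality \cite[Theorem 4.1.1]{Tro}.

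\begin{fact}\label{fact:NCK}
Let $Q_v$ be $m_1\times m_2$ matrices such that $\sum_vQ_v^TQ_v$ and $\sum_vQ_vQ_v^T$ have norm at most $V$. For independent standard Gaussian variables $Z_v$,
\[
\E\Big\|\sum_vZ_vQ_v\Big\|\leq\sqrt{2V\log(m_1+m_2)}.
\]
\end{fact}

\begin{lemma}\label{lem:matrix}
Let $q\geq16$, $t\geq1$, and $1\leq b\leq q^t$ be integers. There are an integer $D\leq q^{2qt}$ and a symmetric $D\times D$ matrix polynomial $A(y)$ such that
\[
\tr A(y)=D\norm{y}^2\quad\text{and}\quad\norm{A(y)}\leq Cq^26^t\norm{y}^2\qquad\text{for all }y\in\R^b.
\]
Moreover, $A(y)$ is a sum of at most $e^{2t}D$ terms $\ell(y)\ell'(y)R$, where $\ell,\ell'$ are linear forms and $R$ is a constant matrix of rank one.
\end{lemma}
\begin{proof}
\emph{Step 1: Parameters.} In Section \ref{sec:G}, take $N=qt$ and let $\cF$ consist of all $t$-element subsets of $[N]$. Since $\binom Nt\geq q^t$,
\[
D:=\dim X=\binom Ntq^{N-t}\geq q^N,\qquad E:=\dim Y=\binom Ntq^t\geq q^{2t}.
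\]
Also $D\leq(q+1)^N\leq q^{2qt}$ and $\rank(G)\leq(q+2)^N\leq e^{2t}D$. A vector can be written as $1_S+1_{S'}$ with $S,S'\in\cF$ in at most $4^t$ ways. So the Cauchy--Schwarz inequality gives $\kappa(\cF)^4\leq4^t$.

\smallskip
\noindent\emph{Step 2: A Gaussian series.} For $w\in Y$, define $Q(w):X\to W$ by $Q(w)x=\mu(x\otimes w)$. By Lemma \ref{lem:G}(3), $\norm{Q(w)}\leq2^t\norm{w}$. Write $Q_v=Q(e_v)$. The map $u\mapsto uv$ is injective where it is defined, so both sums in Fact \ref{fact:NCK} are diagonal matrices.

To bound their entries, view a word $v\in\mathcal V$ as a set of $t$ pairs (site, nonzero letter). The entry of $\sum_vQ_v^TQ_v$ at $u$ counts the words $v$ for which $uv$ is defined. Such a word may use any letter at the $t$ zero sites of $u$, and only the letter $u_i$ at any other site $i$. The entry of $\sum_vQ_vQ_v^T$ at $\omega$ counts the words $v$ with $\omega=uv$ for some $u\in\mathcal U$. If such a word exists, then $\omega$ has at most $t$ stars. The word may use any letter at a star, and at most one letter at any other site. In both cases at most $qt+N=2qt$ pairs are available, so each entry is at most $\binom{2qt}t\leq(2eq)^t$.

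Since $\log(\dim X+\dim W)\leq2q^2t$, a standard Gaussian vector $Z\in Y$ satisfies
\[
\E\norm{Q(Z)}\leq2q\sqrt t\,(2eq)^{t/2}.
\]

\smallskip
\noindent\emph{Step 3: A uniform bound.} Let $B:\R^b\to Y$ be a standard Gaussian matrix. For a fixed unit vector $y$, Gaussian concentration gives
\[
\mathbb P\big(\norm{Q(By)}>\E\norm{Q(Z)}+3\cdot2^t\sqrt b\,\big)\leq e^{-9b/2}.
\]
Take a union bound over a $\frac12$-net of $S^{b-1}$ with at most $5^b$ points. As $b\leq q^t$ and $2e<6$, with probability at least $0.9$ we have
\begin{equation}\label{eq:uniform}
\norm{Q(By)}\leq Cq(6q)^{t/2}\norm{y}\qquad\text{for all }y\in\R^b.
\end{equation}
For $\eta>0$, the least singular value of $B$ is smaller than $\sqrt E-\sqrt b-\eta$ with probability at most $e^{-\eta^2/2}$ \cite[Theorem II.13]{DS}. Here $b\leq E/16$ and $E\geq256$. Taking $\eta=\sqrt E/4$, we can fix a matrix $B$ that satisfies \eqref{eq:uniform} and has least singular value at least $\sqrt E/2$. Then $B_0:=\sqrt E\,B(B^TB)^{-1/2}$ satisfies \eqref{eq:uniform} with twice the constant, and $\norm{B_0y}^2=E\norm{y}^2$.

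\smallskip
\noindent\emph{Step 4: The matrix.} Let $A(y)$ be the matrix of the symmetric bilinear form $q^{-t}G(\cdot,\cdot,B_0y,B_0y)$. The bound on $\rank(G)$ gives the number of terms. By \eqref{eq:factor},
\[
A(y)=q^{-t}Q(B_0y)^T\iota\,Q(B_0y),
\]
which gives the norm bound. By Lemma \ref{lem:G}(2), $\tr A(y)=q^{N-2t}E\norm{y}^2=D\norm{y}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
The lower bound is in Lemma \ref{lem:lower}. Expanding $f_{a,b}$ into monomials and using \eqref{eq:polar} gives $\srank(f_{a,b})\leq2^{d-1}ab^{k-1}$. So it is enough to prove the upper bounds with $\varepsilon^{-2}$ in place of the minimum.

\smallskip
\noindent\emph{Claim.} If $q\geq16$, $b\leq q^t$, and $a\geq q^{2qt(k-1)}$, then
\[
\srank_{\infty,\varepsilon}(f_{a,b})\leq C_d\,(300^tq^4)^{k-1}\,a/\varepsilon^2.
\]

\noindent\emph{Proof of Claim.} Take $A(y)$ from Lemma \ref{lem:matrix}. For an integer $h\geq1$, let $\widetilde A(y)=A(y)^{\otimes(k-1)}\otimes I_h$. This matrix has size $\widetilde D=hD^{k-1}$ and trace $\widetilde D\norm{y}^{d-2}$. For $\norm{y}\leq1$, its norm is at most $\Gamma:=(Cq^26^t)^{k-1}$. Let $L$ be a $\widetilde D\times a$ standard Gaussian matrix, and define
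\[
g(x,y)=\widetilde D^{-1}\ang{\widetilde A(y)Lx,Lx}.
\]
Then $\E g=f_{a,b}$, and $g$ is a sum of at most $e^{2t(k-1)}\widetilde D$ products of $d$ linear forms.

Put $p=2(a+b)\leq4a$, and suppose $\widetilde D\geq p$. At each point $(x,y)$ of the unit sphere, Fact \ref{fact:AW} in degree two gives
\[
\big(\E\abs{g(x,y)-f_{a,b}(x,y)}^p\big)^{1/p}\leq\frac{C\Gamma}{\widetilde D}\Big(\sqrt{p\widetilde D}+p\Big)\leq C\Gamma\sqrt{a/\widetilde D}.
\]
Choose the least $h$ with $\widetilde D\geq C_d\Gamma^2a/\varepsilon^2$, where $C_d$ is sufficiently large. By Lemma \ref{lem:random}, some realization of $g$ satisfies $\norm{g-f_{a,b}}_\infty\leq\varepsilon$. Since $D^{k-1}\leq a$, we also have $\widetilde D\leq2C_d\Gamma^2a/\varepsilon^2$. The claim follows from \eqref{eq:polar} and $36e^2<300$.

\smallskip
Given $\delta$, fix an integer $q\geq16$ with $300^{k-1}\leq q^\delta$. If $b\leq q$, the bound on the exact rank already suffices. Otherwise take $t=\lceil\log_qb\rceil$, so that $b\leq q^t\leq qb\leq b^2$. The claim applies as soon as $a\geq b^{4q(k-1)}$, and $300^{t(k-1)}\leq(qb)^\delta$. This proves the first assertion. For the second, apply the claim with $t=\lceil\sqrt{\log b}\,\rceil$ and $q=16^t$.
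\end{proof}

\subsection{Comparison with earlier work and an open problem}
The squared Hilbert--Schmidt norm of $f_{a,b}$ has order $ab^{k-1}$. So \cite[Theorem 3.1]{ERV} gives $O(ab^{k-1}/\varepsilon^2)$, which is no better than the exact rank. Theorem \ref{thm:blocks} replaces $b^{k-1}$ by an arbitrarily small power of $b$. The closest analogue we know is a theorem of Lotti and Romani \cite{LR}: as a rectangular matrix product becomes more unbalanced, the gap between its exponent and the flattening lower bound tends to zero. That result concerns exact computation, while the saving here requires a positive error.

\begin{problem}
Fix $d$ and $\varepsilon$. Is $\limsup_{a\to\infty}\srank_{\infty,\varepsilon}(f_{a,b})/a$ bounded independently of $b$?
\end{problem}

\section{An application to permutation invariant forms}\label{sec:app}
In this section $d$ may be odd. Expanding in power sums shows that a form which is invariant under all permutations of its $n$ variables has rank $O(n^{\lfloor d/2\rfloor})$. For even $d$, the form $\rho_{n,d}$ shows that this is sharp. Theorem \ref{thm:main} gives a smaller exponent for the approximate rank of the whole class, for all even $d\geq4$ and all odd $d\geq11$.

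\begin{theorem}
Let $d\geq3$, and let $f\in P_{n,d}$ be invariant under all permutations of the variables, with $\norm{f}_\infty\leq1$. Then, for $0<\varepsilon\leq1$,
\[
\srank_{\infty,\varepsilon}(f)\leq C_d\,(n/\varepsilon^2)^{4d/9}.
\]
\end{theorem}
\begin{proof}
Since $\srank(f)\leq\dim P_{n,d}$, we may assume that $n$ is large in terms of $d$. Put $\pi_1=n^{-1/2}\sum_ix_i$ and $\pi_j=\sum_ix_i^j$ for $j\geq2$. All these forms are bounded by one on the sphere. Write $f=\sum_\lambda c_\lambda\pi_\lambda$, where $\lambda$ runs over the integer partitions of $d$ and $\pi_\lambda=\prod_i\pi_{\lambda_i}$.

We first bound the coefficients. Embed $\R^{d+1}$ isometrically into $\R^n$ by
\[
(z,s)\mapsto\Big(z_1,\ldots,z_d,\tfrac s{\sqrt{n-d}},\ldots,\tfrac s{\sqrt{n-d}}\Big).
\]
As $n\to\infty$, the restrictions of $\pi_1,\ldots,\pi_d$ converge to
\[
s,\quad s^2+\sum_iz_i^2,\quad\sum_iz_i^3,\quad\ldots,\quad\sum_iz_i^d.
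\]
These polynomials are algebraically independent. Hence the restrictions of the $\pi_\lambda$ converge to linearly independent elements of $P_{d+1,d}$. It follows that $\sum_\lambda\abs{c_\lambda}\leq C_d$ for large $n$. So it suffices to prove the theorem for each $\pi_\lambda$.

Suppose $\lambda$ has $j$ parts equal to two and $l$ parts larger than two, so that $2j+3l\leq d$. If $j\leq1$, then $\pi_\lambda$ is a sum of $n^{j+l}$ products of linear forms, and $j+l\leq(d+1)/3\leq4d/9$. If $j\geq2$, replace the factor $\pi_2^j=\rho_{n,2j}$ by its approximation from Theorem \ref{thm:main}. This changes $\pi_\lambda$ by at most $\varepsilon$ on the sphere. The result is a sum of at most
\[
C_d\,(n/\varepsilon^2)^{8j/9}\,n^l\leq C_d\,(n/\varepsilon^2)^{4d/9}
\]
products of linear forms. In both cases \eqref{eq:polar} completes the proof.
\end{proof}

\end{document}
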